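\documentclass[notitlepage,amsmath,amssymb,aps,pra,10pt]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\trnorm}[1]{\left\|#1\right\|_{\mathrm{tr}}}

\begin{document}
\title{Weak Secrecy of Quantum Encryption Can Hold for $t$ Ciphertexts and Fail for $t+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

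\begin{abstract}
Quantum encryption can save half of its key if the adversary is not entangled with the message.
We show that this weak secrecy can break down at any prescribed number of ciphertexts, although every key is independent and used once.
For each fixed $t$ and all large $n$, we give a perfectly correct $n$-qubit scheme whose ciphertexts for any $t$ messages, however entangled, are jointly $2^{-\Omega(n)}$-close to a fixed state.
From the ciphertexts of $t+1$ suitably entangled messages, an efficient adversary with no side information recovers $\Omega(n)$ qubits of each message, except with probability $2^{-\Omega(n)}$.
The scheme has polynomial-size circuits, uses public coins, and has a description that is sampled once at random.
It follows that the Holevo information of $t$ uses of a channel can be exponentially small while its classical and quantum capacities are linear in the number of input qubits.
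\end{abstract}

\maketitle

\section{Introduction}

Information-theoretic encryption of $n$ qubits takes about $2n$ key bits when the adversary may be entangled with the message~\cite{AMTW00,BR03,DD10}.
Lai and Chung extended this quantum Shannon impossibility to schemes with imperfect correctness~\cite{LC18}.
Without such entanglement about half of the key suffices, as Hayden \emph{et al.} discovered~\cite{HLSW04}.
The efficient schemes of Ambainis and Smith~\cite{AS04} and of Dickinson and Nayak~\cite{DN06} reach error $\epsilon$ with
\[
n+2\log(1/\epsilon)+O(1)
\]
key bits. Lai and Chung call this guarantee \emph{weak secrecy} and ask how much it implies.
They prove that weak error $\epsilon$ gives error at most $4^n\epsilon$ against entangled adversaries.

Weak secrecy is meant for an adversary who holds nothing but ciphertexts.
However, the messages may be entangled \emph{with each other}, as happens whenever a long quantum state is sent in blocks.
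Suppose that every block has its own independent key.
If $\epsilon\ll4^{-n}$, the theorem of Lai and Chung and a hybrid argument show that the blocks are jointly hidden, but in that regime no key is saved~\cite{LC18}.
Does weak secrecy compose in the regime where it is useful?
If one ciphertext is too few to tell, is it enough to verify secrecy for two, or for a hundred?

We show that no fixed number is enough.
There is an absolute constant $C$ with the following property.
For all $t\ge1$, $k\ge Ct^2$ and $n\ge Ct^5k$, there is a perfectly correct scheme on $n$ qubits, with polynomial-size circuits and
\[
n+O(tk)
\]
key bits, whose secrecy error for $t$ ciphertexts is at most $2^{-k}$.
Yet $t+1$ ciphertexts reveal an arbitrary $k$-qubit payload of each message with probability at least $1-2^{-k}$, provided that the rest of the messages is in a fixed state made of Bell pairs and classical labels (Corollary~\ref{cor:threshold}).
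A ciphertext consists of $n$ qubits and classical public coins.
The description of the scheme is sampled once, and is good with probability at least $1-2^{-k}$.
For fixed $t$ one may take $k=\Omega(n)$, which is the best possible order by the theorem of Lai and Chung.
More generally, one can prescribe which combinations of at most $t$ ciphertexts from several schemes are insecure, subject only to monotonicity (Theorem~\ref{thm:main}).

The question is related to the additivity problem for the Holevo information $\chi$.
Following Hayden and Winter's use of maximally entangled inputs~\cite{HW08}, Hastings proved that $\chi$ is not additive~\cite{Has09}.
Hayden and Penington raised the possibility of violations linear in the number of qubits~\cite{HP20}.
The closest earlier result is that of Wang, who obtained channels with vanishing one-use and diverging two-use Holevo information~\cite{Wang26}.
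(See~\cite{SG26,Wu26,Low26} for constructive violations.)
These results compare one use with two.
Our main contribution is an arbitrary threshold: for each fixed $t$ there are channels $\Gamma$ on $n$ input qubits with
\[
\chi(\Gamma^{\otimes t})\le2^{-\Omega(n)},\qquad \chi(\Gamma^{\otimes(t+1)})\ge\Omega(n).
\]
Thus no fixed number of uses can detect even a linear classical capacity (Corollary~\ref{cor:capacity}).
That unboundedly many uses are needed was known for the quantum capacity~\cite{CEM15} and the private capacity~\cite{ES15}.

Like one scheme in~\cite{AS04}, ours applies a Pauli operator from a publicly chosen linear space.
Public coins also appear in the nonadditivity examples of~\cite{SS09,Low26}; in~\cite{Low26}, as here, every pair of coins leaves a common observable visible.
A part of the message selects one of several roles, as in the switch channels of~\cite{CEM15,ES15}.
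The roles form a ring, and a leak occurs only when the ring is closed.
The difficulty is to exclude every other entangled input, including inputs that pair two copies of the same role.
We do this with an uncertainty relation for quadratic forms on Pauli labels (Theorem~\ref{thm:uncertainty}), whose proof uses the polynomial Freiman--Ruzsa theorem.

Section~\ref{sec:prelim} collects the tools.
Section~\ref{sec:scheme} gives the definitions, the schemes and the attack.
The uncertainty relation is proved in Sec.~\ref{sec:uncertainty} and the main results in Sec.~\ref{sec:main}.
We end with a discussion.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary.
We write $\trnorm{X}=\frac12\tr\sqrt{X^\dag X}$, and $\|X\|_2$ and $\|X\|$ for the Hilbert--Schmidt and operator norms.
Spans, dimensions and linear maps of finite vector spaces are over $\F_2$ unless another field is named.

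Let $[\cdot,\cdot]$ be a nondegenerate alternating form on a space of dimension $2\log D$.
After a symplectic basis is chosen, each vector $v$ labels a Hermitian Pauli operator $W_v$ on $\mathbb{C}^D$.
We have $W_uW_v=(-1)^{[u,v]}W_vW_u$, and $W_uW_v$ equals $W_{u+v}$ up to a phase.
Direct sums of label spaces correspond to tensor products.
A subspace $V$ is \emph{isotropic} if $V\subseteq V^\perp$, where $\perp$ refers to $[\cdot,\cdot]$.
Every operator satisfies
\begin{equation}\label{eq:parseval}
X=\frac1D\sum_v\tr(W_vX)W_v,\qquad \sum_v|\tr(W_vX)|^2=D\|X\|_2^2.
\end{equation}
In particular, a unit vector $\psi$ has a \emph{Pauli distribution} $\mu_\psi(v)=\bra\psi W_v\ket\psi^2/D$.
Conjugation by $W_e$, averaged over $e\in V^\perp$, keeps exactly the terms $v\in V$ of the expansion.
By Cauchy--Schwarz, every state $\rho$ therefore satisfies
\begin{equation}\label{eq:twirl}
\trnorm{\E_{e\in V^\perp}W_e\rho W_e-\I/D}\le\frac12\Big(\sum_{v\in V\setminus0}\tr(W_v\rho)^2\Big)^{1/2}.
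\end{equation}

We use the following two known results.

\begin{lemma}[Cotlar--Stein, see~\cite{Ste93}]\label{lem:CS}
Let $\{X_\alpha\}$ be a finite family of operators.
If $\sum_\alpha\|X_\alpha^\dag X_\beta\|^{1/2}\le B$ and $\sum_\alpha\|X_\alpha X_\beta^\dag\|^{1/2}\le B$ for every $\beta$, then $\|\sum_\alpha X_\alpha\|\le B$.
\end{lemma}

\begin{theorem}\label{thm:PFR}
There is an absolute constant $C_0$ such that the following holds for $K\ge2$.
If a nonempty set $T$ in a finite $\F_2$-vector space has at least $|T|^3/K$ solutions of $v_1+v_2=v_3+v_4$, then some coset of a subspace $H$ with $|H|\le|T|$ contains at least $|T|/K^{C_0}$ points of $T$.
\end{theorem}

This combines two theorems.
The Balog--Szemer\'edi--Gowers theorem~\cite{TV06} gives $A\subseteq T$ with $|A|\ge K^{-O(1)}|T|$ and $|A+A|\le K^{O(1)}|A|$.
The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite{GGMT} says that a set with $|A+A|\le K'|A|$ is covered by at most $2K'^{12}$ cosets of a subspace of size at most $|A|$.

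The next lemma is a form of the argument used in tolerant stabilizer testing~\cite{BDH24,ABD24}.
We include the proof.

\begin{lemma}\label{lem:structure}
There is an absolute constant $C_1\ge1$ such that the following holds for $K\ge2$.
Let $\phi\in\mathbb{C}^D$ be a unit vector and $f(v)=|\bra\phi W_v\ket\phi|$.
If $|T|\ge D/K$ and $f\ge1/K$ on $T$, then some coset of an isotropic subspace contains at least $D/K^{C_1}$ points of $T$.
\end{lemma}
\begin{proof}
For $T'\subseteq T$, let $r_{T'}(w)$ count the pairs $u,v\in T'$ with $u+v=w$.
Let $A=\sum_{v\in T'}\pm W_v$, with signs that make every expectation in $\phi$ positive. Then
\begin{equation}\label{eq:energy}
|T'|^2/K^2\le\bra\phi A\ket\phi^2\le\bra\phi A^2\ket\phi\le\sum_wr_{T'}(w)f(w).
\end{equation}
Take $T'=T$. Since $\sum f^2=D$, Cauchy--Schwarz gives $\sum r_T^2\ge|T|^4/(K^4D)\ge|T|^3/K^5$.
Theorem~\ref{thm:PFR} gives a subspace $H$ with $|H|\le|T|$, and a set $T'\subseteq T$ in one coset of $H$ with $|T'|\ge|T|/K^{5C_0}$.
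Now $r_{T'}$ is supported on $H$ and $\sum r_{T'}^2\le|T'|^3$.
So Eq.~(\ref{eq:energy}) gives $\sum_{w\in H}f(w)^2\ge|T'|/K^4$.

Up to a Clifford unitary, $H$ is generated by all Pauli operators on $n_1$ qubits and the $Z$ operators on $n_2$ further qubits.
It thus has an isotropic subspace $H_0$ of size $2^{n_1+n_2}$.
Equation~(\ref{eq:parseval}) for the reduced state on these qubits gives $\sum_{w\in H}f(w)^2\le|H_0|$.
Hence $|H|/|H_0|\le K^{5C_0+4}$, and some coset of $H_0$ contains at least $D/K^{10C_0+5}$ points of $T'$.
\end{proof}

\section{Weakly Secure Encryption of Several Messages}\label{sec:scheme}

An encryption scheme $\sfF$ consists of a random classical key and, for each key, an encryption channel and a decryption channel.
It is \emph{perfectly correct} if decryption inverts encryption for every key.
Let $\Gamma_\sfF$ be the encryption channel averaged over the key.
Coins that the sender tosses and publishes are part of its output.

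\begin{definition}[Joint weak secrecy]
A list of schemes $\sfF_1,\dots,\sfF_t$, possibly with repetitions, has \emph{joint weak secrecy error} $\epsilon$ if all states $\rho,\rho'$ of the $t$ messages satisfy
\[
\trnorm{(\Gamma_{\sfF_1}\otimes\cdots\otimes\Gamma_{\sfF_t})(\rho-\rho')}\le\epsilon.
\]
\end{definition}

For $t=1$ this is the weak secrecy of~\cite{LC18}.
The tensor product means that all keys and coins are independent.
The adversary has no reference system.

We now construct the schemes. Fix integers
\begin{equation}\label{eq:range}
t\ge1,\qquad k\ge Ct^2,\qquad n\ge Ct^5k,
\end{equation}
where $C$ is a sufficiently large absolute constant. Put
\[
\ell=(3t+4)k,\qquad q=2^\ell,\qquad \kappa=\ell-4k,\qquad N=15\ell m,
\]
where $m$ is the largest odd integer with $30\ell m+2k\le n$.
A message consists of two \emph{registers} of $N$ qubits, called $+$ and $-$, a \emph{payload} of $k$ qubits, and a \emph{control} of $n_0=n-2N-k$ qubits.
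Note that $k\le n_0<k+60\ell$.

\smallskip\noindent\textbf{Pauli labels.}
Let $\F=\F_{q^{15}}$. Its subfields $\F_+=\F_{q^3}$ and $\F_-=\F_{q^5}$ meet in $\F_q$.
On $E=\F^m\times\F^m$, which has dimension $2N$, define for $\tau\in\F$
\[
Q_\tau(a,b)=\Tr_{\F/\F_2}(\tau\,a\cdot b),\qquad
\langle(a,b),(a',b')\rangle=\Tr_{\F/\F_2}(a\cdot b'+a'\cdot b).
\]
Call an $\F_2$-linear map $\Omega:E\to E$ \emph{alternating} if $\langle\Omega u,u\rangle=0$ for all $u$.
An invertible alternating $\Omega$ is part of the description of the schemes.
The Pauli operators of every register are labelled by $E$, using the form
\[
[u,v]=\langle\Omega^{-1}u,v\rangle
\]
and one fixed symplectic basis.
Payloads have the standard labels $\F_2^{2k}$.

\smallskip\noindent\textbf{Roles.}
Let $\cB$ be a family of multisets over $\{1,\dots,r\}$.
Call it \emph{admissible} if every index occurs in some member, every member has between $2$ and $t+1$ elements, and $R=\sum_{B\in\cB}|B|\le2^k$.
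For each $B\in\cB$ create a \emph{ring}, that is, a directed cycle of $|B|$ \emph{roles} labelled by the elements of $B$.
The neighbours of role $i$ in its ring are written $i-1$ and $i+1$.
Give the roles elements $c_i\in\F^\times$ lying in distinct cosets of the subgroup $\F_+^\times\F_-^\times$.
This is possible because its index exceeds $q^6$.

\smallskip\noindent\textbf{Coins.}
The coins of role $i$ are drawn as follows.
Choose uniform $x\in\F_-^\times$ and $y\in\F_+^\times$, and put $\gamma_+=c_ix$ and $\gamma_-=c_{i-1}y$.
The \emph{alphabets} of the two registers are $\Lambda_\pm=\gamma_\pm\F_\pm$.
Next choose, independently and uniformly, $\F_\pm$-linear maps $M_\pm:\F^m\to\F^m$ subject to
\begin{equation}\label{eq:M}
\Tr_{\F/\F_\pm}(\gamma_\pm\,a\cdot M_\pm a)=0\quad\text{for all }a.
\end{equation}
Equivalently, $\Tr_{\F/\F_\pm}(\gamma_\pm\,a'\cdot M_\pm a)$ is a uniform alternating $\F_\pm$-bilinear form.
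Finally choose independent uniform $\F_2$-linear maps $G:\F^m\times\F^m\to\F_2^\kappa$ and $H:\F^m\times\F^m\to\F_2^{2k}$.
The coins define
\[
V=\big\{\big((a,M_+a),\,(a',M_-a'),\,H(a,a')\big):G(a,a')=0\big\}\subseteq E\oplus E\oplus\F_2^{2k}.
\]
Since $\dim V\ge2N-\kappa$, we have $\dim V^\perp\le2N+2k+\kappa$.

\begin{definition}[The scheme $\sfF_j$]\label{def:scheme}
List the roles labelled $j$. A basis state of the control, read as an integer modulo the length of this list, names one of them.
The key consists of a uniform string of $2N+2k+\kappa$ bits and an independent uniform Pauli operator on the control.
Encryption has three steps.

\noindent1) Draw and publish independent coins for every role labelled $j$.
For each of these roles, use the key string as coefficients of a canonical basis of $V^\perp$, ignoring surplus bits. This gives a uniform $e\in V^\perp$.

\noindent2) Controlled on the role named by the control, apply the corresponding $W_e$ to the registers and the payload.

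\noindent3) Apply the secret Pauli operator to the control.
\end{definition}

Given the key and the coins, encryption is unitary, so $\sfF_j$ is perfectly correct.
Its circuits have size polynomial in $n$ and $R$.
Its key length is $n+n_0+k+\kappa<n+61\ell$.

We first show that a closed ring leaks. This holds for every invertible alternating $\Omega$.

\begin{lemma}\label{lem:attack}
Take one message for each role $i$ of a ring.
Let its control name role $i$, and let its $+$ register form $N$ Bell pairs with the $-$ register of message $i+1$.
Encrypt each message with the scheme that labels its role.
Then an efficient adversary recovers all the payloads exactly from the ciphertexts, except on an event of probability at most $2^{-k}$ that she can recognize from the coins.
\end{lemma}
\begin{proof}
Let $(e_i^+,e_i^-,e_i^P)\in V_i^\perp$ label the Pauli operator applied to message $i$.
Bell measurements reveal $d_i=e_i^++e_{i+1}^-$ for every $i$.

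Let $x,M_+$ be coins of message $i$, and let $y,M_-$ be coins of message $i+1$.
By Eq.~(\ref{eq:M}) and transitivity of the trace, the $\F_q$-bilinear form
\[
(a,a')\mapsto\Tr_{\F/\F_q}\big(c_ixy\,a'\cdot(M_++M_-)a\big)
\]
is alternating.
The $\F_q$-dimension $15m$ of $\F^m$ is odd, so this form is degenerate.
Hence $A_i=\ker(M_++M_-)$ has at least $q$ elements.
For $a_i\in A_i$ put $v_i=(a_i,M_+a_i)=(a_i,M_-a_i)$.

If $G_i(a_i,a_{i-1})=0$ for all $i$, then $(v_i,v_{i-1},H_i(a_i,a_{i-1}))\in V_i$ for all $i$.
Summing the orthogonality relations around the ring gives
\begin{equation}\label{eq:attack}
\sum_i[e_i^P,H_i(a_i,a_{i-1})]=\sum_i[d_i,v_i].
\end{equation}
Consider the linear map
\[
\Theta:\bigoplus_iA_i\to\bigoplus_i\F_2^{\kappa+2k},\qquad (a_i)_i\mapsto\big((G_i,H_i)(a_i,a_{i-1})\big)_i.
\]
If $\Theta$ is onto, the adversary can make all the $G_i$ vanish and give the $H_i$ any values.
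She then finds every $e_i^P$ from Eq.~(\ref{eq:attack}) by linear algebra, and decrypts the payloads.

Write $(G_i,H_i)(a,a')=F_i^+a+F_i^-a'$, and condition on all coins other than the $F_i^+$.
A functional $(\lambda_i)_i$ annihilates the image of $\Theta$ only if $\lambda_iF_i^++\lambda_{i+1}F_{i+1}^-$ vanishes on $A_i$ for every $i$.
For the indices with $\lambda_i\ne0$, these are independent events of probability at most $2^{-\ell}$ each.
So $\Theta$ fails to be onto with probability at most
\[
(1+2^{\kappa+2k-\ell})^{t+1}-1=(1+2^{-2k})^{t+1}-1\le2^{-k}.\qedhere
\]
\end{proof}

\section{An Uncertainty Relation for Quadratic Forms}\label{sec:uncertainty}

There are $\sigma=2t$ registers in $t$ messages. Put $h=1500\sigma^3$.
By taking $C$ large in Eq.~(\ref{eq:range}), we may assume that $\ell\ge4h+1$ and that $m/\sigma^4$ exceeds any given absolute constant.

For $\tau\in\F$ let $J_\tau u=\Omega(\tau u)$.
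For $1\le s\le\sigma$ and $\alpha\in\F^s$, define $J_\alpha=\bigoplus_jJ_{\alpha_j}$ and $Q_\alpha(v)=\sum_jQ_{\alpha_j}(v_j)$ on $E^s$.
The definitions give
\begin{equation}\label{eq:polar}
Q_\alpha(u+v)=Q_\alpha(u)+Q_\alpha(v)+[J_\alpha u,v],\qquad [J_\alpha u,v]=[u,J_\alpha v].
\end{equation}

\begin{definition}
Let $\alpha,\beta\in(\F^\times)^s$.
We say that $\alpha$ is \emph{tied to} $\beta$ if every $i$ with $\alpha_i\ne\beta_i$ has $\alpha_i=\alpha_j$ for some $j\ne i$.
An invertible alternating $\Omega$ is \emph{generic} if it has two properties.

\noindent(G1) We have $|\ker g(J_\tau)|\le q^{17}$ for all $\tau\in\F^\times$ and all nonzero $g\in\F_2[X]$ of degree at most $2h$.

\noindent(G2) If $s\le\sigma$ and $\alpha$ is not tied to $\beta$, there is no subspace $L\subseteq E^s$ with $\dim L\ge sN-N/(6h)$ such that $L$, $J_\alpha L$ and $J_\beta L$ are all isotropic.
\end{definition}

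There are too many subspaces $L$ for a direct union bound, because all registers share one $\Omega$.
Instead we grow a part of $L$ from a few vectors and expose $\Omega$ only along the way.
Exposure along trajectories is familiar from the study of random elements of classical groups~\cite{EJ22}.

\begin{lemma}\label{lem:generic}
A uniformly random invertible alternating $\Omega$ is generic with probability at least $1-5/q$.
\end{lemma}
\begin{proof}
Draw $\Omega$ uniformly from all alternating maps.
It is invertible with probability $\prod_{i=1}^N(1-2^{1-2i})>2/5$.
So it suffices to find an event of probability at most $2/q$ outside which every invertible $\Omega$ is generic.

Suppose that adaptive queries have exposed $\Omega$ on a subspace $Y$.
Call a query $y\notin Y$ \emph{fresh}.
Its answer $z=\Omega y$ is uniform subject to $\langle z,y\rangle=0$ and $\langle z,y'\rangle=\langle y,\Omega y'\rangle$ for $y'\in Y$.
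These conditions define an affine subspace of codimension $\dim Y+1$.

\emph{Step 1: kernels.}
Fix $\tau\ne0$ and $v\ne0$.
If $v,\dots,J_\tau^iv$ are independent, the next query is fresh, and $J_\tau^{i+1}v$ lies in their span with probability at most $4^{i+1}2^{-2N}$.
So the expected number of $v\in E$ for which $v,\dots,J_\tau^{2h}v$ are dependent is at most $2^{4h+1}\le q$.
This set contains every kernel in (G1).
By Markov's inequality and a union bound over $\tau$, (G1) fails with probability at most $1/q$.

\emph{Step 2: two unlikely events.}
Let $p=\lfloor N/(20\sigma^2h)\rfloor$, so that $p\ge3$.
Fix $s\le\sigma$, vectors $\alpha,\beta\in(\F^\times)^s$, and \emph{seeds} $u^1,\dots,u^p\in E^s$.
There are at most $2^{3\sigma pN}$ such choices. Define
\begin{gather*}
Z_j=\spn\{J_{\alpha_j}^iu_j^a:0\le i\le2h,\ a\le p\},\qquad Z=\sum_jZ_j,\\
U=\spn\{J_\alpha^{2i}u^a:0\le i<h,\ a\le p\},\qquad Y^*=\sum_j\alpha_jZ_j+\sum_{j\ne1}\beta_jZ_j.
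\end{gather*}
Compute the generators of the $Z_j$ in a fixed order by querying $\Omega$.
All queries lie in $Y^*$.
Their number and $\dim Z$ are at most $\nu=\sigma p(2h+1)\le3N/(20\sigma)$.

Let $\cS\subseteq\F$ be the span of all $\alpha_j$ and $\beta_j$, so that $\dim\cS\le2\sigma$.
At any moment let $Z'$ be the span of all components of the seeds and of the answers so far, and let $\cS Z'$ be the span of the products.
Call the answer $z$ to a fresh query \emph{bad} if $\tau z\in\cS Z'$ for some nonzero $\tau\in\cS$.
Given the past, this has probability at most $2^{2\sigma+2\sigma\nu+\nu-2N}\le2^{-N}$.
The first event is that at least $4\sigma p$ answers are bad.
It has probability at most $2^{\nu-4\sigma pN}$.

Let $b$ be the rank of the map $U\to E/Y^*$ given by $u\mapsto\beta_1u_1$.
The second event is that $b\ge hp/2$ and
\begin{equation}\label{eq:test}
\sum_j\langle\Omega(\beta_ju_j),\beta_ju'_j\rangle=0\quad\text{for all }u,u'\in U.
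\end{equation}
The answers determine $U$, $Y^*$ and $b$.
Given the answers, the law of the form $\langle\Omega\,\cdot,\cdot\rangle$ is unchanged when we add an independent uniform alternating form on $E/Y^*$.
This addition affects only the term $j=1$ of Eq.~(\ref{eq:test}).
So Eq.~(\ref{eq:test}) has conditional probability at most $2^{-\binom b2}$.
Since $hp\ge N/(40\sigma^2)$, the condition $b\ge hp/2$ gives $\binom b2\ge(hp)^2/9\ge4\sigma pN$.

By a union bound, with probability at least $1-2^{1-N}\ge1-1/q$ neither event occurs for any choice.
Assume this from now on, together with (G1) and the invertibility of $\Omega$.

\emph{Step 3: choice of seeds.}
Suppose that $\alpha,\beta,L$ violate (G2).
After reordering, $\alpha_1\ne\beta_1$ and $\alpha_1\ne\alpha_j$ for all $j\ne1$.
Let $\delta=sN-\dim L\le N/(6h)$.
Since $J_\alpha L$ is isotropic, $J_\alpha^2L\subseteq L^\perp$.
Also $\dim(L^\perp/L)=2\delta$. Hence
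\[
L'=\{u:J_\alpha^{2i}u\in L\text{ for }0\le i<h\}
\]
has dimension at least $sN-2h\delta\ge sN-N/2$.
The vectors of $L'$ with $u_1=0$ form an isotropic subspace of $E^{s-1}$, of dimension at most $(s-1)N$.
So $u_1$ takes at least $2^{N/2}$ values on $L'$.

Choose $u^1,\dots,u^p\in L'$ in turn so that the $hp$ vectors $J_{\alpha_1}^{2i}u_1^a$, with $0\le i<h$, are independent.
A value $v$ of $u_1^a$ is excluded only if $g(J_{\alpha_1}^2)v$ lies in the span of the earlier vectors, for some nonzero $g$ of degree less than $h$.
By (G1), at most $2^h2^{hp}q^{17}<2^{N/2}$ values are excluded, so the choice is possible.
Now $U\subseteq L$, so Eq.~(\ref{eq:test}) holds.
The first components of $U$ form a subspace of $Z_1$ of dimension $hp$.
We will show that $b\ge hp/2$. Then the second event occurs, which is a contradiction.

\emph{Step 4: the rank is large.}
Let $\mathcal R$ be the kernel of multiplication $\cS\otimes_{\F_2}Z\to E$.
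An answer to a query that is not fresh leaves $Z'$ unchanged.
A fresh answer that is not bad raises $\dim Z'$ by one and $\dim\cS Z'$ by $\dim\cS$.
So only seeds and bad answers contribute to $\mathcal R$, and
\[
\dim\mathcal R\le2\sigma(\sigma p+4\sigma p)=10\sigma^2p.
\]

Put $I_1=0$ and $I_l=Z_1\cap(Z_2+\dots+Z_l)$ for $2\le l\le s$.
Each $z\in I_l$ can be written as
\[
z=w_1+\Omega(\alpha_1z_1)=\sum_{j=2}^l\big(w_j+\Omega(\alpha_jz_j)\big),
\]
with $z_j\in Z_j$ and $w_j\in\spn\{u_j^a:a\le p\}$.
Choose these representations linearly in $z$.
On a subspace of $I_l$ of codimension at most $\sigma p$, all the $w_j$ vanish.
There $\sum_{j\le l}\alpha_j\otimes z_j\in\mathcal R$, because $\Omega$ is injective.
On a further subspace of codimension at most $\dim\mathcal R$, this tensor is zero.
The distinct nonzero elements $\alpha_1,\alpha_l$ are independent over $\F_2$, so some functional $\lambda$ on $\cS$ has $\lambda(\alpha_1)=1$ and $\lambda(\alpha_l)=0$.
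Applying $\lambda$ to the zero tensor shows that $z_1\in I_{l-1}$.
Since $z=\Omega(\alpha_1z_1)$, we get $\dim I_l\le\dim I_{l-1}+11\sigma^2p$.
Thus $\dim I_s\le11\sigma^3p$.

Finally consider the space of $z\in Z_1$ with $\beta_1z\in Y^*$.
Choose $z_j,z_j'\in Z_j$ linearly in $z$ so that
\[
\beta_1\otimes z+\sum_j\alpha_j\otimes z_j+\sum_{j\ne1}\beta_j\otimes z'_j\in\mathcal R.
\]
When this tensor is zero, a functional with $\lambda(\beta_1)=1$ and $\lambda(\alpha_1)=0$ shows that $z\in I_s$.
So the space has dimension at most $\dim\mathcal R+\dim I_s\le21\sigma^3p$.
Hence $b\ge hp-21\sigma^3p\ge hp/2$.
\end{proof}

We next pass from subspaces to arbitrary quantum states.
Let $D=2^{sN}$, and define a linear map on the operators of $s$ registers by $\cT_\alpha(W_v)=(-1)^{Q_\alpha(v)}W_v$.
It preserves adjoints and the Hilbert--Schmidt inner product.

\begin{lemma}\label{lem:orthogonal}
Let $\Omega$ be generic, let $\phi,\phi'\in\mathbb{C}^D$ be unit vectors, and put $X_\alpha=\cT_\alpha(\ket\phi\bra{\phi'})$.
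If $\alpha,\beta\in(\F^\times)^s$ and $\alpha$ is not tied to $\beta$, then $\|X_\alpha^\dag X_\beta\|$ and $\|X_\alpha X_\beta^\dag\|$ are at most $2q^{-32\sigma}$.
\end{lemma}
\begin{proof}
Taking adjoints exchanges $\phi$ and $\phi'$, so it suffices to bound the first norm.
By Eq.~(\ref{eq:polar}), for $c=a+b$ and every operator $Y$,
\[
\cT_\alpha(W_aYW_b)=(-1)^{Q_\alpha(c)}\,W_aW_{J_\alpha c}\,\cT_\alpha(Y)\,W_{J_\alpha c}W_b,
\]
as one checks on $Y=W_v$.
Take $a=c+J_\alpha c$ and $b=J_\alpha c$.
Then $W_cX_\alpha$ equals $\cT_\alpha(W_a\ket\phi\bra{\phi'}W_b)$ up to a phase.
With $f(v)=|\bra\phi W_v\ket\phi|$ and $f'(v)=|\bra{\phi'}W_v\ket{\phi'}|$, it follows that
\[
|\tr(X_\alpha^\dag W_cX_\alpha)|=f(c+J_\alpha c)f'(J_\alpha c).
\]
The same holds for $\beta$. Using Eq.~(\ref{eq:parseval}) and $f\le1$, we obtain
\begin{equation}\label{eq:triple}
\|X_\alpha^\dag X_\beta\|_2^2=\tr(X_\alpha X_\alpha^\dag X_\beta X_\beta^\dag)\le\frac1D\sum_cf(c+J_\alpha c)f'(J_\alpha c)f'(J_\beta c).
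\end{equation}
Let $K=q^{128\sigma}$, and let $T$ be the set of $c$ at which all three factors are at least $1/K$.
The maps $J_\alpha$ and $J_\beta$ are invertible, and $|\ker(1+J_\alpha)|\le K$ by (G1).

Suppose that $|T|\ge D/K$. Start with $T_0=T$ and $K_0=K$, and let $A$ run through $1+J_\alpha$, $J_\alpha$, $J_\beta$.
If $|T_i|\ge D/K_i$, then $|AT_i|\ge D/K_i^2$.
Lemma~\ref{lem:structure}, applied to $AT_i$ and to $\phi$ or $\phi'$, gives $T_{i+1}\subseteq T_i$ whose image lies in a coset of an isotropic subspace.
Its size is at least $D/K_{i+1}$, where $K_{i+1}=K_i^{2C_1}$.
Let $L$ be the span of the differences of elements of $T_3$.
Then $(1+J_\alpha)L$, $J_\alpha L$ and $J_\beta L$ are isotropic.
So is $L$, because Eq.~(\ref{eq:polar}) gives
\[
[u+J_\alpha u,\,v+J_\alpha v]=[u,v]+[J_\alpha u,J_\alpha v].
\]
Moreover, $\dim L\ge sN-1024C_1^3\sigma\ell\ge sN-N/(6h)$, since $m/\sigma^4$ is large.
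This contradicts (G2).

Hence $|T|<D/K$, and $T$ contributes at most $1/K$ to Eq.~(\ref{eq:triple}).
Outside $T$ one factor is less than $1/K$.
By Cauchy--Schwarz and the kernel bound, the product of any two of the factors has sum at most $D\sqrt K$.
So Eq.~(\ref{eq:triple}) is at most $1/K+3/\sqrt K\le4q^{-64\sigma}$.
\end{proof}

\begin{theorem}\label{thm:uncertainty}
Let $\Omega$ be generic, $1\le s\le\sigma$, and $\cA\subseteq(\F^\times)^s$.
Suppose that at most $\Delta$ elements of $\cA$ are tied to any one element of $\cA$.
Let $\psi$ be a pure state of $s$ registers and any number of further qubits, and let $v\in E^s$ be the register part of a sample from $\mu_\psi$. Then
\[
\Big|\E\sum_{\alpha\in\cA}(-1)^{Q_\alpha(v)}\Big|\le2\Delta.
\]
\end{theorem}
\begin{proof}
We may assume that $\cA$ is nonempty. Then $\Delta\ge1$, since each element is tied to itself.
Let $\sum_i\lambda_i\ket{\phi_i}\bra{\phi_i}$ be the spectral decomposition of the reduced state on the registers.
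The Schmidt decomposition and Eq.~(\ref{eq:parseval}) on the other qubits show that $v$ has probability $D^{-1}\sum_{i,j}\lambda_i\lambda_j|\bra{\phi_j}W_v\ket{\phi_i}|^2$.
So the expectation is an average of terms
\[
\frac1D\sum_v|\bra{\phi'}W_v\ket\phi|^2\sum_{\alpha\in\cA}(-1)^{Q_\alpha(v)}=\bra\phi\sum_{\alpha\in\cA}X_\alpha\ket{\phi'}.
\]
Here $\|X_\alpha\|\le\|X_\alpha\|_2=1$ and $|\cA|\le q^{15\sigma}$.
Lemmas~\ref{lem:CS} and~\ref{lem:orthogonal} give
\[
\Big\|\sum_{\alpha\in\cA}X_\alpha\Big\|\le\Delta+q^{15\sigma}\sqrt2\,q^{-16\sigma}\le2\Delta.\qedhere
\]
\end{proof}

\section{Impossibility of Composition}\label{sec:main}

We can now show that nothing leaks until a ring is closed.

\begin{lemma}\label{lem:secrecy}
Let $\Omega$ be generic.
Encrypt at most $t$ messages, in any joint state, with schemes whose multiset of indices contains no member of $\cB$.
On average over the coins, the quantum part of the ciphertexts is within trace distance $2^{-k-1}$ of the maximally mixed state.
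\end{lemma}
\begin{proof}
Averaged over the key, step 3 of Definition~\ref{def:scheme} discards the control and replaces it by a maximally mixed state.
We may therefore measure the controls first, and the outcomes are independent of the coins.
By convexity it suffices to fix the role of each message and to take an arbitrary state $\rho$ of the registers and payloads.
By hypothesis, \emph{every ring has a role that no message plays}.

\emph{Alphabets.}
Two messages with the same role have the same $+$ alphabet exactly when $x/x'\in\F_q$, and the same $-$ alphabet exactly when $y/y'\in\F_q$.
Each of these has probability at most $q^{-2}$.
So, except with probability $t^2q^{-2}$, there is no such coincidence.
Fix alphabets without one.
By the choice of the $c_i$, two alphabets then share a nonzero element only if they belong to the $+$ register of a role $i$ and the $-$ register of the role $i+1$.
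In that case their intersection is $c_ixy\F_q$.
No nonzero element lies in three alphabets.

\emph{The other coins.}
Consider one register, with alphabet $\Lambda=\gamma\F_\pm$ and map $M$.
For $a\ne0$, the vector $Ma$ is uniform among the $b$ with $\Tr_{\F/\F_\pm}(\gamma\,a\cdot b)=0$.
So every nonzero $v=(a,b)$ satisfies
\[
\Pr(Ma=b)\le w_\Lambda(v):=2^{-N}\sum_{\tau\in\Lambda}(-1)^{Q_\tau(v)}.
\]
Note that $w_\Lambda\ge0$ everywhere.

Let $\mathbf V$ be the direct sum of the spaces $V$ of the messages. We bound
\[
\xi=\E\sum_{w\in\mathbf V\setminus0}\tr(W_w\rho)^2.
\]
Group the labels $w$ by the set $S$ of registers on which they are nonzero.
Let $T$ be the set of messages that own a register in $S$.
If $w\in\mathbf V\setminus0$, then $S$ is nonempty and $w$ vanishes on all messages outside $T$.
For each message in $T$ we must have $(a,a')\ne0$, so the conditions on $G$ and $H$ hold with probability $2^{-\kappa-2k}$.
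The contribution of $S$ to $\xi$ is therefore at most
\[
2^{-(\kappa+2k)|T|}\sum_{v\in E^S}\ \sum_{\pi\in\F_2^{2k|T|}}\tr\big((W_v\otimes W_\pi)\rho\big)^2\prod_{j\in S}w_{\Lambda_j}(v_j).
\]
This is a convex function of the reduced state on the registers in $S$ and the payloads in $T$.
So it is at most its value at some pure state $\psi$ of these $N|S|+k|T|$ qubits. That value is
\begin{equation}\label{eq:contribution}
2^{-(\kappa+k)|T|}\ \E_{(v,\pi)\sim\mu_\psi}\sum_{\alpha\in\prod_{j\in S}\Lambda_j}(-1)^{Q_\alpha(v)}.
\end{equation}

\emph{Counting ties.}
Split the last sum according to the support $S'\subseteq S$ of $\alpha$.
The empty support contributes $1$.
Otherwise let $\cA=\prod_{j\in S'}(\Lambda_j\setminus0)$.
For $\alpha\in\cA$, the pairs of equal coordinates form a matching of $+$ registers to $-$ registers.
There are at most $(t+1)^t$ such matchings.
Regard each pair as an arrow from a message of role $i$ to a message of role $i+1$.
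Each message has at most one incoming and one outgoing arrow.
A cycle would visit every role of a ring, so there is none, and the matching has at most $|T|-1$ pairs.

If $\alpha$ is tied to $\beta$, it agrees with $\beta$ outside its matching, and there are fewer than $q$ possible values on each pair.
So Theorem~\ref{thm:uncertainty} applies with $\Delta=(t+1)^tq^{|T|-1}$.
There are at most $16^t$ pairs $(S,S')$, and $\kappa+k=\ell-3k$.
Equation~(\ref{eq:contribution}) now gives
\[
\xi\le2\cdot16^t(t+1)^t\,2^{3kt-\ell}=2\cdot16^t(t+1)^t\,2^{-4k}\le2^{-3k}.
\]
By Eq.~(\ref{eq:twirl}) and Jensen's inequality, the average trace distance is at most $\frac122^{-3k/2}+t^2q^{-2}\le2^{-k-1}$.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds.
Let $t\ge1$, $k\ge Ct^2$ and $n\ge Ct^5k$, and let $\cB$ be an admissible family of multisets over $\{1,\dots,r\}$, of total size $R$.
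There are perfectly correct public-coin schemes $\sfF_1,\dots,\sfF_r$ on $n$ qubits, with keys of $n+O(tk)$ bits and circuits of size polynomial in $n$ and $R$, that have two properties.

\noindent1) Every list of at most $t$ of the schemes whose indices contain no member of $\cB$ has joint weak secrecy error at most $2^{-k}$.

\noindent2) For the list indexed by a member of $\cB$, there is a fixed state of all but $k$ qubits of each message such that an efficient adversary recovers those remaining qubits exactly from the ciphertexts. She fails with probability at most $2^{-k}$, independently of their state, and knows when she fails.

\noindent A description of the schemes can be sampled in expected polynomial time, and has these properties with probability at least $1-2^{-k}$.
\end{theorem}
\begin{proof}
Use Definition~\ref{def:scheme} with a uniformly random invertible alternating $\Omega$.
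The field, the elements $c_i$ and $\Omega$ can all be found by rejection sampling; equality of cosets in $\F^\times$ is tested by exponentiation.
By Lemma~\ref{lem:generic}, $\Omega$ is generic with probability at least $1-5/q\ge1-2^{-k}$.
The coins are independent of the messages, so Lemma~\ref{lem:secrecy} puts every output in part 1 within $2^{-k-1}$ of one fixed state.
Part 1 follows by the triangle inequality. Part 2 is Lemma~\ref{lem:attack}.
\end{proof}

\begin{corollary}\label{cor:threshold}
For $t\ge1$, $k\ge Ct^2$ and $n\ge Ct^5k$, there is a perfectly correct public-coin scheme on $n$ qubits, with $n+O(tk)$ key bits and polynomial-size circuits, whose joint weak secrecy error is at most $2^{-k}$ for $t$ copies and at least $1-2^{-k}$ for $t+1$ copies.
For $t+1$ copies the adversary recovers $k$ qubits of each message, as in part 2 of Theorem~\ref{thm:main}.
\end{corollary}
\begin{proof}
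Take $r=1$, and let the only member of $\cB$ consist of $t+1$ copies of the index $1$.
For the lower bound on the error, compare two orthogonal payload states.
\end{proof}

The Holevo information of a channel $\Gamma$ is
\[
\chi(\Gamma)=\sup_{\{p_x,\rho_x\}}\Big[S\Big(\sum_xp_x\Gamma(\rho_x)\Big)-\sum_xp_xS(\Gamma(\rho_x))\Big],
\]
where $S$ is the von Neumann entropy.
The classical capacity is $\lim_u\chi(\Gamma^{\otimes u})/u$.

\begin{corollary}\label{cor:capacity}
For every $t\ge1$ there is $c_t>0$ such that, for all large $n$, some channel $\Gamma$ from $n$ qubits to $n$ qubits and polynomially many classical bits satisfies
\[
\chi(\Gamma^{\otimes t})\le2^{-c_tn},\qquad \chi(\Gamma^{\otimes(t+1)})\ge(t+1)c_tn.
\]
Its classical and quantum capacities are at least $c_tn$.
\end{corollary}
\begin{proof}
Let $\Gamma=\Gamma_\sfF$ for the scheme of Corollary~\ref{cor:threshold}, with $k=\lfloor n/(Ct^5)\rfloor$, and put $\epsilon=2^{-k}$.
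The coins are independent of the input.
So $\chi(\Gamma^{\otimes t})$ is at most $tn$ minus the least possible entropy of the output qubits, averaged over the coins.
Lemma~\ref{lem:secrecy}, the Fannes--Audenaert inequality~\cite{Aud07} and concavity of the binary entropy $h_2$ bound this by $\epsilon tn+h_2(\epsilon)$.

By Lemma~\ref{lem:attack}, $t+1$ uses simulate an erasure channel on $(t+1)k$ qubits with erasure probability at most $\epsilon$.
Its Holevo information and quantum capacity are at least $(1-2\epsilon)(t+1)k$~\cite{BDS97}.
Take $c_t=1/(2Ct^5)$.
\end{proof}

\section{Discussion}

Weak secrecy for $t$ ciphertexts gives no guarantee for $t+1$, even with fresh keys, perfect correctness, efficient algorithms and exponentially small error.
It is therefore not enough that the adversary be unentangled with the messages.
If the messages are separable from one another, the errors simply add.
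If they are not, joint secrecy needs a separate argument, such as the stronger definition in~\cite{LC18} or the bounds with quantum side information in~\cite{DD10}.
Our result concerns the definition and is not an attack on the schemes of~\cite{HLSW04,AS04,DN06}.

The construction has limitations.
The constant $C$ is large, because it inherits the exponent of Theorem~\ref{thm:PFR}, and the fraction of each message that leaks is only of order $t^{-5}$.
The map $\Omega$ is easy to sample, but we do not know how to construct it deterministically in polynomial time.
Finally, for fixed $t$, weak error $o(4^{-n})$ guarantees composition by~\cite{LC18}, while error $2^{-c_tn}$ does not.
The exponent at which the transition occurs remains open.

\end{document}
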